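\documentclass{amsart}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\HH}{\mathcal H}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\title[Norm convergence of the multiobjective proximal algorithm]{An Exact Geometric Criterion for Norm Convergence of the Multiobjective Proximal Algorithm in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The vectorial proximal point algorithm of Bonnel, Iusem and Svaiter converges weakly on convex and pseudoconvex problems in Hilbert spaces. We determine which shapes of sublevel sets force it to converge in norm. The only obstruction is a sequence of planar sections, taken from one objective or one constraint, that approaches a quadrant in suitable affine coordinates. In its absence, the iterates obey a dimension-free displacement inequality, and every bounded run converges in norm, for any finite number of quasiconvex objectives, any parameters, and any choice of weak Pareto points. Conversely, every affinely invariant family of sets with this obstruction supports a problem with two objectives on which the algorithm converges only weakly. The criterion requires no compactness, symmetry, constraint qualification, or {\L}ojasiewicz inequality. It covers quasiconvex polynomials, $L^q$ energies, risks with analytic convex losses, and pseudoconvex fractional objectives.
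\end{abstract}

\maketitle

\section{Introduction}

In multiobjective optimization, one minimizes a vector function $F=(f_1,\ldots,f_m)$ over a subset $\Omega$ of a real Hilbert space $\HH$ in the sense of Pareto. The \emph{proximal point algorithm} (PPA) for this problem is due to Bonnel, Iusem and Svaiter \cite{BIS}. Given $x^k$, it accepts as $x^{k+1}$ any weak Pareto point of
\begin{equation}\label{sub}
F(x)+\frac{\lambda_k}{2}\|x-x^k\|^2\varepsilon^k
\quad\text{on}\quad
\Omega_k:=\{x\in\Omega: F(x)\preceq F(x^k)\},
\end{equation}
where $\lambda_k>0$ and $\varepsilon^k$ is a unit vector with positive entries. Weak convergence for convex problems is proved in \cite{BIS}. Quasiconvex and locally Lipschitz problems in finite dimensions are treated by Apolin\'ario et al.\ \cite{APO} and Bento et al.\ \cite{B18}. Bento, Cruz Neto, Lopes, Mordukhovich and Silva Filho \cite{B24} take up the nonconvex case in Hilbert spaces. They study the criticality of weak cluster points in terms of limiting subgradients, and the weak convergence of the whole sequence for pseudoconvex $F$. They also suggest an extension to non-Lipschitzian objectives.

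The difficulty in this program is the passage to the limit. Subgradients of nonconvex functions are not stable under weak convergence of the base points, and the weak limit of the iterates may indeed fail to be critical (Example~\ref{quartic}). This leads to the question of when the PPA converges \emph{in norm}.

Convexity is not enough, even for $m=1$, as G\"uler \cite{Gu} showed by building on Baillon \cite{Ba}; see \cite{Hu,BT} for later examples. The classical sufficient conditions involve compactness, uniform convexity, a solution set with interior points, or some form of evenness about a minimizer \cite{Br,BL,Ok}. Others rest on a {\L}ojasiewicz inequality, which fails already for quadratic forms given by compact operators of infinite rank \cite{HJ}. One can also force norm convergence by changing the algorithm \cite{SS}. Evenness is poorly suited to vector problems, since a Pareto point usually minimizes none of the objectives and lies on the boundary of their sublevel sets. We know of no published theorem giving norm convergence of \eqref{sub} even for two arbitrary convex quadratics.

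This paper answers the question in terms of the affine geometry of sublevel sets. Call a family of convex sets \emph{round} if its planar sections stay uniformly away from a quadrant in all affine coordinates (Definition~\ref{round}). Our main results are the following.

\emph{Sufficiency} (Theorem~\ref{main}). Suppose that the sublevel sets of each objective, and each of finitely many constraints, are round on bounded sets. Then
\begin{equation}\label{key}
\|x^k-x^n\|^2\le \Gamma\big(\|x^k-z\|^2-\|x^n-z\|^2\big),
\qquad k\le n,\quad z\in E:=\bigcap_{j}\Omega_j,
\end{equation}
where $\Gamma$ depends only on the number of objectives and constraints and on the roundness constant. Hence the iterates either escape to infinity or converge in norm. The hypothesis concerns each objective separately. The sets $\Omega_k$ themselves usually have corners and may have empty interior.

\emph{Necessity} (Theorem~\ref{exact}). For a family of closed convex sets that is stable under affine preimages and sections, roundness is \emph{equivalent} to \eqref{key}. It is also equivalent to norm convergence of all bounded runs with two objectives whose sublevel sets belong to the family.

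\emph{Verification} (Theorem~\ref{doubling}). A quasiconvex function is round as soon as its oscillation along lines is doubling. This applies to many nonconvex, nonalgebraic, and non-Lipschitzian objectives.

Several ingredients have antecedents. Inequalities of the form \eqref{key} were studied for products of projections onto subspaces by Sakai \cite{Sa} and by Kirchheim, Kopeck\'a and M\"uller \cite{KKM}. A scalar proximal step is a projection onto a sublevel set, a fact that leads in \cite{DDDL} to length bounds depending on the dimension. Roundness is an affine relative of the projective condition by which Benoist \cite{Be} characterized hyperbolic convex domains, and which he linked to quasisymmetric functions. The main new step is the double induction in Theorem~\ref{core}, which passes from single round sets to finitely many independently shrinking ones.

Section~\ref{s2} introduces round sets and gives examples. Section~\ref{s3} states the algorithm and proves the displacement inequality. Section~\ref{s4} contains the convergence theorem and its converse.

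\section{Multiobjective optimization and round sets}\label{s2}

Let $f_i:\HH\to\R\cup\{+\infty\}$ for $i\in\mathcal I:=\{1,\ldots,m\}$. The relations $\preceq$ and $\prec$ stand for $\le$ and $<$ in every component. A point $\bar x\in\Omega$ with finite $F(\bar x)$ is a \emph{weak Pareto point} if no $x\in\Omega$ has $F(x)\prec F(\bar x)$. Let $\partial^M$ be the limiting subdifferential \cite{Mo}, and let $N(\cdot\,;\Omega)$ be the normal cone to the convex set $\Omega$. We call $\bar x$ \emph{Pareto critical} if
\begin{equation}\label{crit}
0\in\sum_{i\in\mathcal I}\alpha_i\,\partial^Mf_i(\bar x)+N(\bar x;\Omega)
\quad\text{for some }\alpha_i\ge0\text{ with }\sum_{i\in\mathcal I}\alpha_i=1.
\end{equation}
A function $f$ is \emph{quasiconvex} if its sublevel sets $\{f\le t\}$, $t\in\R$, are convex. As in \cite{B24}, it is \emph{pseudoconvex} if $f(y)\ge f(x)$ whenever $\langle\omega,y-x\rangle\ge0$ for some $\omega\in\partial^Mf(x)$.

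\begin{definition}\label{round}
Let $T\subset\HH$ be convex and $0<\rho\le1/4$. A triple $z,w,y\in T$ is a \emph{$\rho$-quadrant} of $T$ if there are affine functions $g,h$ on $P:=\aff\{z,w,y\}$, nonnegative on $T\cap P$, such that
\[
g(w)=h(y)=1,\qquad \max\{g(z),g(y),h(z),h(w)\}\le\rho .
\]
The set $T$ is \emph{$\rho$-round on} a set $B$ if it has no $\rho$-quadrant contained in $B$. A quasiconvex function is \emph{round} if for each bounded $B$ there is $\rho$ such that all its sublevel sets are $\rho$-round on $B$. A convex set is \emph{round} if its indicator function is round.
\end{definition}

The map $(g,h)$ sends $z,w,y$ to three noncollinear points near $(0,0)$, $(1,0)$, $(0,1)$. It is therefore an affine coordinate system on the plane $P$, in which $T\cap P$ lies inside $\R^2_+$ and nearly fills the corner. We use roundness through the following comparison.

\begin{lemma}\label{dom}
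Let $T$ be $\rho$-round on a convex set $B$, let $z,w,y\in T\cap B$, and let $g,h$ be affine and nonnegative on $T\cap\aff\{z,w,y\}$. If $g(w)>0$, $g(z)\le\rho g(w)/2$, and $g(y)\le Lg(w)$ with $L\ge1$, then
\[
h(y)\le 2L\rho^{-2}\big(h(z)+h(w)\big).
\]
\end{lemma}

\begin{proof}
Put $\theta:=\rho/(2L)$ and $y':=(1-\theta)z+\theta y$. Then $g(y')\le\rho g(w)$. If the conclusion fails, then $h(y')\ge\theta h(y)>(h(z)+h(w))/\rho$. The functions $g/g(w)$ and $h/h(y')$ then make $z,w,y'$ a $\rho$-quadrant.
\end{proof}

The next lemma is a form of the sum rule of convex analysis.

\begin{lemma}\label{split}
Let $T_1,\ldots,T_N$ be convex subsets of a finite-dimensional affine space $V$ with a common interior point in $V$. Every affine function $h$ on $V$ that is nonnegative on $\bigcap_aT_a$ is a sum $h_1+\cdots+h_N$ of affine functions with $h_a\ge0$ on $T_a$.
\end{lemma}

\begin{proof}
Identify $V$ with a Euclidean space and write $h=c-\langle v,\cdot\rangle$. By \cite[Corollary~16.4.1]{Ro}, the support function of $\bigcap_aT_a$ is the infimal convolution of the support functions $\sigma_{T_a}$, and the infimum is attained. Thus $v=\sum_av_a$ with $\sum_a\sigma_{T_a}(v_a)\le c$. Take $h_a:=\sigma_{T_a}(v_a)-\langle v_a,\cdot\rangle$, and add the remaining nonnegative constant to $h_1$.
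\end{proof}

Roundness can be checked on lines. For a segment $I$, let $3I$ be the concentric segment of triple length, and put $\osc(f;I):=\sup_If-\inf_If$. A function defined on an affine subspace is understood to be $+\infty$ outside it.

\begin{theorem}\label{doubling}
Let $X\subset\HH$ be an affine subspace, not necessarily closed, and let $f:X\to\R$ be quasiconvex and continuous on lines. Let $B$ be either $\HH$ or a ball centered at the origin. Suppose that, for some $\Lambda\ge1$,
\begin{equation}\label{D}
\osc(f;3I)\le\Lambda\osc(f;I)\quad\text{for all segments }I\subset X\cap7B.
\end{equation}
Then all sublevel sets of $f$ are $\rho$-round on $B$, with $\rho$ depending only on $\Lambda$.
\end{theorem}

\begin{proof}
It suffices to treat $T=\{f\le0\}$. Let $z,w,y\in B$ be a $\rho$-quadrant of $T$ with functions $g,h$. We bound $\rho$ from below. Let $c$ minimize $f$ on $[z,w]$, and put $\delta:=-f(c)\ge0$ and $z':=4z-3w$. Since $\osc(f;[z,w])\le\delta$, two applications of \eqref{D} give $f(z')\le\Lambda^2\delta$.

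Take $p\in[c,y]$. We have $g(p)\le1$ and $g(z')\le-2$, so $g<0$ on the half $I$ of $[p,z']$ that contains $z'$. Hence $I$ misses $T$, and quasiconvexity gives $0<f\le\Lambda^2\delta$ on $I$. As $p\in3I$, it follows that $f(p)\ge-\Lambda^3\delta$. Thus $\osc(f;[c,y])\le\Lambda^3\delta$. One more application of \eqref{D} shows that
\[
\psi(t):=f\big(c+t(c-y)\big)-f(c)\quad\text{satisfies}\quad\psi(1)\le\Lambda^4\delta .
\]

Choose an integer $n\ge1$ with $(1+1/\Lambda)^n\ge\Lambda^4$, and set $\theta:=2^{-n}$. Suppose that $\psi(\theta)>\delta$. Since $\psi$ is quasiconvex and $\psi(0)=0$, it is nondecreasing on $[\theta,\infty)$. For $\theta\le t\le1/2$, condition \eqref{D} on the segment with parameters in $[t,2t]$ gives
\[
\psi(t)\le\Lambda\big(\psi(2t)-\psi(t)\big).
\]
Iterating, we get $\psi(1)\ge(1+1/\Lambda)^n\psi(\theta)>\Lambda^4\delta$, a contradiction. Therefore $c+\theta(c-y)\in T$. Evaluating $h$ at this point yields $0\le(1+\theta)h(c)-\theta\le2\rho-\theta$. So $T$ is $(\theta/4)$-round on $B$.
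\end{proof}

By a \emph{polynomial} of degree at most $d$ we mean a continuous function on $\HH$ whose restrictions to lines are polynomials of degree at most $d$.

\begin{proposition}\label{examples}
The following functions are round.
\begin{itemize}
\item[(a)] Quasiconvex polynomials of degree at most $d$. Their sublevel sets are $\rho$-round on $\HH$, with $\rho$ depending only on $d$.
\item[(b)] Finite nonnegative combinations of convex polynomials and of functions
\[
\|Ax-b\|_{L^q}^q\qquad\text{and}\qquad\int\varphi\big(\langle a,x\rangle+r\big)\,d\mu(a,r).
\]
Here $1<q<\infty$, the linear operator $A$ is defined on a subspace of $\HH$ and may be unbounded, $\varphi:\R\to\R$ is convex and real analytic, and $\mu$ is a finite positive Borel measure on a bounded subset of $\HH\times\R$.
\item[(c)] Ratios $u/v$, set equal to $+\infty$ where $v\le0$, where $u>0$ and both $u$ and $-v$ are finite continuous functions of type {\rm(b)}.
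\end{itemize}
\end{proposition}

\begin{proof}
(a) The oscillations on $[0,1]$ and on $[-1,2]$ are equivalent norms on the space of polynomials of degree at most $d$ modulo constants. Apply Theorem~\ref{doubling}.

(b) For $x,y$ in a bounded part of the domain of $f$, put $\psi(t):=f(x+t(y-x))$. This function is convex and differentiable. We claim that
\begin{equation}\label{D2}
\psi'(2)-\psi'(-1)\le\Lambda_0\big(\psi'(1)-\psi'(0)\big)
\end{equation}
with $\Lambda_0$ independent of $x,y$. This inequality is preserved by nonnegative combinations and by integration. For convex polynomials it follows by applying the argument of (a) to the monotone polynomial $\psi'$. For $L^q$ energies it follows from the doubling property of the measure $|s|^{q-2}ds$ on $\R$. For analytic $\varphi$, on each compact interval $\varphi''$ is a nonnegative polynomial times a positive continuous function. So $\varphi''(s)\,ds$ is doubling on the subintervals of any bounded interval, and the claim is proved.

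Let $\omega:=\osc(\psi;[0,1])$. Convexity gives $|\psi'|\le3\omega$ on $[1/3,2/3]$. Applying \eqref{D2} to this middle third and then to $[0,1]$, we get $|\psi'|\le(3+6\Lambda_0^2)\omega$ on $[-1,2]$. Hence \eqref{D} holds with $\Lambda=9+18\Lambda_0^2$.

(c) The nonempty sublevel sets have the form $\{u-tv\le0\}$ with $t>0$. The functions $u-tv$ satisfy \eqref{D2} with a constant independent of $t$.
\end{proof}

Class (b) includes logistic and exponential risks with bounded features, and the $q$-Dirichlet energy as an extended-real-valued function on $L^2$. Class (c) includes the usual convex-over-concave quadratic fractions. Composing with a strictly increasing continuous function preserves roundness, so nonconvex losses such as $\log(1+\|Ax-b\|^2)$ are round as well.

\section{The proximal point algorithm}\label{s3}

\subsection{The algorithm}
Let $\Omega$ be closed and convex, and let each $f_i$ be lower semicontinuous and quasiconvex. Fix numbers $\lambda_k>0$ and unit vectors $\varepsilon^k\in\R^m$ with positive entries.

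\medskip
\noindent\textbf{Algorithm (vectorial PPA).}\\
\emph{Initialization:} Take $x^0\in\Omega$ with $F(x^0)$ finite.\\
\emph{Iterative step:} Take as $x^{k+1}$ any weak Pareto point of \eqref{sub}.
\medskip

We impose no stopping rule, since a run that is stopped converges trivially. The sets $\Omega_k$ are closed, convex, and decreasing in $k$.

\begin{proposition}
The Algorithm is well defined if some $f_i$ is convex or bounded below on $\Omega_0$.
\end{proposition}

\begin{proof}
The $i$th component of the objective in \eqref{sub} is weakly lower semicontinuous and coercive on the nonempty weakly closed set $\Omega_k$. It therefore has a minimizer there, and this minimizer is a weak Pareto point.
\end{proof}

The following observation replaces the multiplier rule used in \cite{B18,B24}.

\begin{proposition}\label{proj}
The point $x^{k+1}$ is the projection of $x^k$ onto $\Omega_{k+1}$. Consequently,
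\begin{equation}\label{fejer}
\|x^{k+1}-y\|^2+\|x^{k+1}-x^k\|^2\le\|x^k-y\|^2\quad\text{for all }y\in\Omega_{k+1}.
\end{equation}
\end{proposition}

\begin{proof}
A point $y\in\Omega_{k+1}\subset\Omega_k$ with $\|y-x^k\|<\|x^{k+1}-x^k\|$ would be strictly better than $x^{k+1}$ in every component of \eqref{sub}. Inequality \eqref{fejer} holds for any projection onto a convex set.
\end{proof}

\subsection{The displacement inequality}
For fixed $\rho$, define
\[
\Gamma_0:=1,\qquad\Gamma_r:=500\big(20r\rho^{-2}\Gamma_{r-1}\big)^r\quad(r\ge1).
\]
We make no attempt to optimize these constants.

\begin{theorem}\label{core}
For $a=1,\ldots,N$, let $T_a(1)\supset\cdots\supset T_a(n)$ be convex sets that are $\rho$-round on a convex set $B$, and put $S_i:=\bigcap_aT_a(i)$. Let $x^0,\ldots,x^n\in B$ satisfy
\begin{equation}\label{hyp}
x^i\in S_i\quad\text{and}\quad\|x^i-y\|\le\|x^{i-1}-y\|\ \text{ for all }y\in S_i\qquad(1\le i\le n).
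\end{equation}
Then for every $z\in S_n\cap B$ we have
\[
\|x^0-x^n\|^2\le\Gamma_N\Big(\|x^0-z\|^2-\|x^n-z\|^2+\sum_{i=1}^n\|x^i-x^{i-1}\|^2\Big).
\]
\end{theorem}

\begin{proof}
The proof has four steps. Intervals such as $(p,q]$ consist of integers.

\smallskip
\emph{Step 1 (splitting).} The function $H^i(y):=\|x^{i-1}-y\|^2-\|x^i-y\|^2$ is affine and nonnegative on $S_i$. Let $V_i:=\aff\{x^i,\ldots,x^n,z\}$. Each set $T_a(i)\cap V_i$ contains the convex hull of these points, which has nonempty interior in $V_i$. Lemma~\ref{split} gives affine functions $h^i_a$ on $V_i$ with
\[
H^i=\sum_{a=1}^Nh^i_a\ \text{ on }V_i,\qquad h^i_a\ge0\ \text{ on }T_a(i)\cap V_i .
\]
In particular, $h_a^i(z)\ge0$ and $h_a^i(x^s)\ge0$ for $s\ge i$. Telescoping yields
\begin{equation}\label{tele}
\|x^u-x^s\|^2=\sum_{u<i\le s}\ \sum_{a=1}^Nh_a^i(x^s),\qquad u\le s.
\end{equation}
Put $e_i:=\|x^i-x^{i-1}\|^2+H^i(z)$. We prove the following statement by induction on $r$.

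\smallskip
\noindent$(\mathrm A_r)$ \emph{Let $0\le p\le q\le n$, and let $A\subset\{1,\ldots,N\}$ have $r$ elements. Suppose that numbers $w_i\ge e_i$ satisfy}
\begin{equation}\label{absorb}
\sum_{a\notin A}h_a^i(x^s)\le w_i\qquad(p<i\le s\le q).
\end{equation}
\emph{Then $\|x^p-x^q\|^2\le\Gamma_rW(p,q]$, where $W(u,v]:=\sum_{u<i\le v}w_i$.}
\smallskip

The theorem is $(\mathrm A_N)$ with $w_i=e_i$, and $(\mathrm A_0)$ follows from \eqref{tele}. Assume $(\mathrm A_{r-1})$, and take data as in $(\mathrm A_r)$. Put $R:=\|x^p-x^q\|$ and $W:=W(p,q]$. Since $\Gamma_r\ge10^4r/\rho$, we may suppose that
\begin{equation}\label{small}
W<10^{-4}\rho R^2/r .
\end{equation}
In particular, each step with index in $(p,q]$ has length at most $R/100$.

\smallskip
\emph{Step 2 (a colored window).} Let $t$ be the first index after $p$ for which $d:=\|x^t-x^p\|\ge R/2$. Then $d\le0.51R$, and $\|x^q-x^t\|\ge0.49R>d/4$. Let $t'+1$ be the first index after $t$ with $\|x^{t'+1}-x^t\|>d/4$. Then
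\begin{equation}\label{window}
\|x^{t'}-x^t\|\ge R/8-R/100\ge R/10 .
\end{equation}
Define $g_a:=\sum_{p<i\le t}h_a^i$. By nestedness, $g_a$ is affine on $V_t$ and nonnegative on $T_a(t)\cap V_t$. For $s\in(t,t']$,
\[
\sum_{a=1}^Ng_a(x^s)=d^2+2\langle x^p-x^t,x^t-x^s\rangle\in\Big[\frac{d^2}2,\frac{3d^2}2\Big]\subset\Big[\frac{R^2}8,\frac{R^2}2\Big].
\]
By \eqref{absorb}, the indices $a\notin A$ contribute at most $W$ to this sum. We can therefore assign to each $s\in(t,t']$ one \emph{color} $b\in A$ such that $g_b(x^s)\ge R^2/(10r)$.

Let $s$ have color $b$. By \eqref{small}, $g_b(z)\le W\le\rho g_b(x^s)/2$. Also $g_b(x^{s'})\le5r\,g_b(x^s)$ for every $s'\in(t,t']$. Apply Lemma~\ref{dom} to the set $T_b(i)$, the points $z,x^s,x^{s'}$, and the functions $g_b,h_b^i$. With $K:=10r\rho^{-2}$, and since $h_b^i(z)\le w_i$, we obtain
\begin{equation}\label{compare}
h_b^i(x^{s'})\le K\big(h_b^i(x^s)+w_i\big)\qquad\big(s'\in(t,t'],\ \ t<i\le\min\{s,s'\}\big).
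\end{equation}

\smallskip
\emph{Step 3 (induction on the number of colors).} Put $\beta_j:=3(K\Gamma_{r-1}+1)^j-3$. We claim that if $t\le u\le v\le t'$ and at most $j$ colors occur in $(u,v]$, then
\begin{equation}\label{inner}
\|x^u-x^v\|^2\le\beta_jW(u,v].
\end{equation}
We will join estimates on adjacent intervals by the following consequence of the triangle and Cauchy--Schwarz inequalities: bounds of the form \eqref{inner} with constants $\beta$ and $\beta'$ give the bound with constant $\beta+\beta'$ on the union.

The claim is trivial for empty intervals, hence for $j=0$. Assume it for $j-1$. Pick a color $b$ occurring in $(u,v]$. Let $s_1<\cdots<s_l$ be the indices in $(u,v]$ of that color, and put $s_0:=u$. Each interval $(s_{\nu-1},s_\nu-1]$ has at most $j-1$ colors. Joining it to the single step $s_\nu$ and using \eqref{tele}, we get
\begin{equation}\label{gap}
\sum_{s_{\nu-1}<i\le s_\nu}h_b^i(x^{s_\nu})\le\|x^{s_{\nu-1}}-x^{s_\nu}\|^2\le(\beta_{j-1}+1)\,W(s_{\nu-1},s_\nu].
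\end{equation}
Define new weights by
\[
w_i':=w_i+K\big(h_b^i(x^{s_\nu})+w_i\big)\quad\text{for }i\in(s_{\nu-1},s_\nu].
\]
By \eqref{compare}, these weights satisfy \eqref{absorb} on $(u,s_l]$ with $A\setminus\{b\}$ in place of $A$. By \eqref{gap}, their sum is at most $K(\beta_{j-1}+3)W(u,s_l]$. Hence $(\mathrm A_{r-1})$ gives
\[
\|x^u-x^{s_l}\|^2\le K\Gamma_{r-1}(\beta_{j-1}+3)\,W(u,s_l].
\]
The remaining interval $(s_l,v]$ has at most $j-1$ colors. Joining the two intervals gives \eqref{inner}, because $K\Gamma_{r-1}(\beta_{j-1}+3)+\beta_{j-1}=\beta_j$.

\smallskip
\emph{Step 4 (conclusion).} At most $r$ colors occur in $(t,t']$. By \eqref{window} and \eqref{inner},
\[
R^2\le100\beta_rW\le300(2K\Gamma_{r-1})^rW\le\Gamma_rW.
\]
This proves $(\mathrm A_r)$, and with it the theorem.
\end{proof}

\section{Convergence analysis}\label{s4}

Recall that $E=\bigcap_k\Omega_k$. The completeness assumptions in \cite{BIS,B24} serve to ensure that $E\ne\emptyset$. We treat both possibilities.

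\subsection{Round case}

\begin{theorem}\label{main}
Let $f_1,\ldots,f_m$ be lower semicontinuous and round, and let $\Omega$ be the intersection of $\ell\ge0$ closed round sets. Let $\{x^k\}$ be any sequence generated by the Algorithm.
\begin{itemize}
\item[(i)] If $E=\emptyset$, then $\|x^k\|\to\infty$.
\item[(ii)] If $E\ne\emptyset$, then $\{x^k\}$ converges in norm to a point $\bar x\in E$. For $z\in E$, inequality \eqref{key} holds with $\Gamma=2\Gamma_{m+\ell}$, where $\rho$ is a common roundness constant of the data on the closed ball with center $z$ and radius $\|x^0-z\|$.
\item[(iii)] Suppose that $E\neq\emptyset$ and $\liminf_k\lambda_k<\infty$. If the $f_i$ are Lipschitz near $\bar x$, then $\bar x$ is Pareto critical. If they are also pseudoconvex, then $\bar x$ is a weak Pareto point. The last conclusion holds for convex $f_i$ without any Lipschitz condition.
\end{itemize}
\end{theorem}

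\begin{proof}
(i) A bounded subsequence would have a weak cluster point, and this point would lie in every $\Omega_k$.

(ii) The set $\Omega_i$ is the intersection of $m$ sublevel sets, each decreasing in $i$, and $\ell$ fixed sets. By \eqref{fejer}, the iterates stay in the indicated ball, they satisfy \eqref{hyp} with $S_i=\Omega_i$, and
\[
\sum_{k<i\le n}\|x^i-x^{i-1}\|^2\le\|x^k-z\|^2-\|x^n-z\|^2 .
\]
Theorem~\ref{core}, applied to $x^k,\ldots,x^n$, gives \eqref{key}. Since $\|x^k-z\|$ is nonincreasing, \eqref{key} shows that $\{x^k\}$ is a Cauchy sequence. Its limit lies in each closed set $\Omega_k$.

(iii) Fix $\lambda>\liminf_k\lambda_k$. We claim that
\begin{equation}\label{fix}
\max_{i\in\mathcal I}\big(f_i(y)-f_i(\bar x)\big)+\frac\lambda2\|y-\bar x\|^2\ge0\quad\text{for all }y\in\Omega .
\end{equation}
A point $y$ violating \eqref{fix} belongs to every $\Omega_k$. By norm convergence, for all large $k$ with $\lambda_k\le\lambda$ it satisfies
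\[
f_i(y)+\frac{\lambda_k}2\varepsilon_i^k\|y-x^k\|^2<f_i(\bar x)\le f_i(x^{k+1}),\qquad i\in\mathcal I.
\]
This contradicts the choice of $x^{k+1}$ and proves the claim.

Thus $\bar x$ minimizes the left side of \eqref{fix} over $\Omega$. In the Lipschitz case, the Fermat, sum, and maximum rules \cite[Proposition~1.114, Theorems~3.36 and~3.46]{Mo} give \eqref{crit}. For each $y\in\Omega$ there are then $i$ and $\omega\in\partial^Mf_i(\bar x)$ with $\langle\omega,y-\bar x\rangle\ge0$, and pseudoconvexity gives $f_i(y)\ge f_i(\bar x)$. Finally, if the $f_i$ are convex and $F(y)\prec F(\bar x)$ for some $y\in\Omega$, then $\bar x+s(y-\bar x)$ violates \eqref{fix} for small $s>0$.
\end{proof}

The same proof allows each objective to be a maximum of finitely many lower semicontinuous round functions, with one chain of sets for each of them. For polynomial data the constant is uniform, which is informative also in finite dimensions.

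\begin{corollary}
Let $\Omega=\{x: g_1(x)\le0,\ldots,g_\ell(x)\le0\}$, and let all $f_i$ and $g_j$ be quasiconvex polynomials of degree at most $d$. There is $\Gamma$, depending only on $m+\ell$ and $d$, such that every run with $E\ne\emptyset$ satisfies
\[
\sum_j\|x^{k_{j+1}}-x^{k_j}\|^2\le\Gamma\dist(x^0,E)^2\quad\text{for all }k_0<k_1<\cdots .
\]
\end{corollary}

\begin{proof}
Use Proposition~\ref{examples}(a) and sum \eqref{key}, with $z$ the projection of $x^0$ onto $E$.
\end{proof}

Theorem~\ref{core} also applies to the multiobjective steepest descent and projected gradient methods \cite{FS,GI}, here with backtracking on the quadratic term.

\begin{corollary}
In the setting of Theorem~\ref{main}, let the $f_i$ be convex and differentiable on $\HH$. Put $\Psi_k(x):=\max_i\langle\nabla f_i(x^k),x-x^k\rangle$. Starting from $x^0\in\Omega$, let $x^{k+1}$ minimize $\Psi_k+\|\cdot-x^k\|^2/(2\tau_k)$ over $\Omega$, where the $\tau_k>0$ are bounded and
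\begin{equation}\label{bt}
f_i(x^{k+1})-f_i(x^k)\le\Psi_k(x^{k+1})+\frac{\|x^{k+1}-x^k\|^2}{2\tau_k}=:v_k,\qquad i\in\mathcal I .
\end{equation}
If $E\ne\emptyset$, then $\{x^k\}$ converges in norm.
\end{corollary}

\begin{proof}
Strong convexity of the subproblem gives
\[
2\tau_k\big(v_k-\Psi_k(y)\big)\le\|y-x^k\|^2-\|y-x^{k+1}\|^2,\qquad y\in\Omega.
\]
With $y=x^k$, we see that each $f_i$ decreases by at least $\|x^{k+1}-x^k\|^2/(2\tau_k)$. So the sublevel sets are nested and $\sum_k\|x^{k+1}-x^k\|^2<\infty$. For $y\in\Omega_{k+1}$, convexity and \eqref{bt} give $\Psi_k(y)\le v_k$, which yields \eqref{hyp}. Theorem~\ref{core} now shows that $\{x^k\}$ is a Cauchy sequence.
\end{proof}

\begin{remark}
The constraint $x\in\Omega_k$ is essential for Theorem~\ref{main}. Kopeck\'a and M\"uller \cite{KM} found closed subspaces $V_1,V_2,V_3$ and a sequence of successive projections onto them that does not converge in norm. Let $f_i:=\dist(\cdot,V_i)^2$, and drop $\Omega_k$ from \eqref{sub}. A proximal step for a single $f_i$ is then admissible, and repeating it approximates the projection onto $V_i$. A subsequence of the iterates can thus follow the divergent sequence within any prescribed distance.
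\end{remark}

\subsection{Necessity of roundness}
Call a family $\mathcal T$ of closed convex subsets of $\HH$ \emph{affinely invariant} if it is stable under preimages by continuous affine maps $\HH\to\HH$ and under intersections with closed linear subspaces. Any closed convex set, or any collection of such sets, generates a family of this kind. A \emph{$\mathcal T$-problem} is a problem with $\Omega=\HH$ in which all nonempty sublevel sets of the objectives belong to $\mathcal T$.

\begin{theorem}\label{exact}
Let $\dim\HH=\infty$, and let $\mathcal T$ be affinely invariant. The following are equivalent.
\begin{itemize}
\item[(a)] There is $\rho>0$ such that no member of $\mathcal T$ has a $\rho$-quadrant.
\item[(b)] For each $m$ there is $\Gamma$ such that \eqref{key} holds for all runs of the Algorithm on $\mathcal T$-problems with $m$ objectives.
\item[(c)] Every bounded run on a $\mathcal T$-problem converges in norm.
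\item[(d)] Every bounded run with constant $\lambda_k$ and $\varepsilon^k$ on a $\mathcal T$-problem with two objectives converges in norm.
\end{itemize}
\end{theorem}

We do not assume that $\mathcal T$ is closed under limits or under intersections of its members, so it need not contain an actual quadrant. The main point is that approximate quadrants can be arranged in an \emph{exactly} nested chain with a rotating edge. For an integer $M\ge1$ and $0\le l\le M$, put
\[
\theta_l:=\frac{l\pi}{2M},\qquad n_l:=(-\sin\theta_l,\cos\theta_l),\qquad K_l:=\{\xi\in\R^2_+:\langle n_l,\xi\rangle\ge0\}.
\]
Thus $K_l$ is the sector between the angles $\theta_l$ and $\pi/2$.

\begin{lemma}\label{wedge}
Suppose that {\rm(a)} fails. For all $M\ge1$ and $\eta>0$ there are sets $C_0\supset\cdots\supset C_M$ in $\R^2$, each the preimage of a member of $\mathcal T$ under an affine map $\R^2\to\HH$, such that
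\begin{align}
&\xi\in K_l,\ \|\xi\|\le2\quad\Longrightarrow\quad\xi\in C_l,\label{in}\\
&\xi\in C_l,\ \|\xi\|\le1\quad\Longrightarrow\quad\xi_2\ge-\eta\ \text{ and }\ \langle n_l,\xi\rangle\ge-\eta.\label{out}
\end{align}
\end{lemma}

\begin{proof}
Take $\rho_\nu$-quadrants of members of $\mathcal T$ with $\rho_\nu\to0$. Write the corresponding planar sections in the coordinates $\rho_\nu^{-1/2}(g,h)$. This gives closed convex sets $Q_\nu\subset\R^2_+$ that eventually contain any given compact subset of the open quadrant. Choose $a_\nu\in Q_\nu$ with $a_\nu\to0$.

We next choose vectors $r_\nu$, interchanging the two coordinates when necessary. If $Q_\nu$ is unbounded, let $r_\nu$ be a recession direction with second coordinate $1$ and first coordinate in $[0,1]$. If $Q_\nu$ is bounded, let $b\in Q_\nu$ be such that $b_2$ is the largest value of either coordinate on $Q_\nu$, and put $r_\nu:=(b-a_\nu)/b_2$. In both cases the affine map $P_\nu(\xi):=a_\nu+\xi_1r_\nu$ sends $Q_\nu$ into itself. Along a subsequence, $P_\nu$ converges to the linear map $P(\xi):=\xi_1(\gamma,1)$ for some $\gamma\in[0,1]$.

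For $0\le s<1$, the map $G_{s,\nu}:=(1-s)\mathrm{Id}+sP_\nu$ also sends $Q_\nu$ into itself. Its limit $G_s:=(1-s)\mathrm{Id}+sP$ is invertible, preserves the ray through $(0,1)$, and satisfies
\[
G_s(1,\sigma)=\big(1-s+s\gamma,\ (1-s)\sigma+s\big).
\]
The slope of this vector equals $\sigma$ at $s=0$ and tends to $1/\gamma\in[1,\infty]$ as $s\to1$.

Put $J\xi:=(\xi_1-2\xi_2,\xi_2)$. Choose $0=\sigma_0<\cdots<\sigma_M=1/2$ so that $J(1,\sigma_l)$ has angle $\theta_l$. Then choose $s_l\in(0,1)$ so that $G_{s_l}(1,\sigma_{l-1})$ has slope $\sigma_l$. Since the maps $G_s$ commute,
\[
W_l:=JG_{s_1}\cdots G_{s_l}(\R^2_+)=\operatorname{cone}\{(\cos\theta_l,\sin\theta_l),\,(-2,1)\}.
\]
This cone contains $K_l$, has $v:=(-1,1)$ in its interior, and lies in the half-planes $\xi_2\ge0$ and $\langle n_l,\xi\rangle\ge0$. Define
\[
C_l:=JG_{s_1,\nu}\cdots G_{s_l,\nu}(Q_\nu)-\tfrac\eta2v .
\]
These sets are nested because $G_{s_l,\nu}(Q_\nu)\subset Q_\nu$. The composite maps converge to invertible maps, so for large $\nu$ each $C_l$ is an affine preimage of a member of $\mathcal T$. The set $\{\xi\in K_l:\|\xi\|\le2\}+\frac\eta2v$ is compact and lies in the interior of $W_l$, which gives \eqref{in} for large $\nu$. Finally, since $Q_\nu\subset\R_+^2$, the points $\xi\in C_l$ with $\|\xi\|\le1$ satisfy $\dist(\xi,W_l)\le\eta/\sqrt2+o(1)$ uniformly. This gives \eqref{out}.
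\end{proof}

\begin{proof}[Proof of Theorem~\ref{exact}]
Theorem~\ref{main} shows that (a) implies (b). A bounded run has $E\ne\emptyset$, so (b) implies (c), and (c) clearly implies (d). Suppose now that (a) fails. We construct a run that violates (d).

\smallskip
\emph{Step 1 (two chains).} Let $e_0,e_1,\ldots$ be orthonormal. Write $x_j:=\langle x,e_j\rangle$ and $\pi_jx:=(x_j,x_{j+1})$, and let $L_j$ be the closed span of $e_j,e_{j+1},\ldots$. For $j\ge0$, put $M_j:=100\cdot2^j$ and $\alpha_j:=\pi/(2M_j)$. Let $C_{j,l}$ be the sets of Lemma~\ref{wedge} for $M=M_j$ and $\eta=\alpha_{j+1}^2/4$, and let $K_{j,l}$ be the corresponding sectors.

Enumerate the pairs $(j,l)$ with $j\ge1$ and $0\le l\le M_j$ lexicographically by $k=0,1,\ldots$. We call $j$ the block of $k$. For $k=(j,l)$ and $a\in\{1,2\}$, define
\[
T_a(k):=\begin{cases}
L_j\cap\pi_j^{-1}(C_{j,l})&\text{if }a\equiv j\pmod 2,\\
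L_j\cap\pi_{j-1}^{-1}(C_{j-1,M_{j-1}})&\text{otherwise.}
\end{cases}
\]
These sets belong to $\mathcal T$ and contain $0$. Each chain is decreasing: the only transition to check is the one where a chain starts a new rotation, and there $L_{j+1}\subset L_j\cap\pi_{j-1}^{-1}(C_{j-1,M_{j-1}})$. Each chain has intersection $\{0\}$.

\smallskip
\emph{Step 2 (their intersection).} For $k=(j,l)$ we have
\[
S_k:=T_1(k)\cap T_2(k)=D_k\oplus L_{j+2},\qquad D_k\subset\operatorname{span}\{e_j,e_{j+1}\}.
\]
Identify this plane with $\R^2$, and put $\delta_k:=\alpha_j$. By \eqref{in}, $D_k$ contains all points of $K_{j,l}$ of norm at most $2$.

Let $x\in D_k$ with $\|x\|\le1$. By \eqref{out}, the numbers $x_j$, $x_{j+1}$, and $\langle n_l,x\rangle$ are at least $-\delta_k^2/4$. Project $x$ onto $\R^2_+$ and then, if necessary, onto the ray of angle $\theta_l$. This gives $p\in K_{j,l}$ with $\|p\|\le1$ and $\|x-p\|\le(1+2\sqrt2)\delta_k^2/4\le\delta_k^2$. Now $2p\in S_k$. If $l<M_j$, a rotation by at most $\delta_k$ takes $p$ into $S_{k+1}$. If $l=M_j$, then $p\in[0,1]e_{j+1}\subset S_{k+1}$. Therefore
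\begin{equation}\label{near}
\dist(2x,S_k)\le2\delta_k^2,\qquad\dist(x,S_{k+1})\le2\delta_k .
\end{equation}
Note also that $\sum_k\delta_k^2\le\sum_{j\ge1}5/M_j=1/20$.

\smallskip
\emph{Step 3 (the sequence).} Put $t_k:=5\sum_{i\ge k}\delta_i^2$ and
\[
f_a(x):=\inf\{t_k:x\in T_a(k)\},\qquad\phi:=\max\{f_1,f_2\},
\]
with $\inf\emptyset=+\infty$. Then $F=(f_1,f_2)$ defines a $\mathcal T$-problem, and $\{\phi\le t_k\}=S_k$. Let $x^0:=e_1$, and let $x^{n+1}$ minimize $\phi+\|\cdot-x^n\|^2$ over $\HH$. A minimizer exists by weak lower semicontinuity and coercivity. Let $k_n$ be the largest $k$ with $x^n\in S_k$. We show by induction that $k_n$ is finite and strictly increasing, that $x^n\in D_{k_n}$, and that $1/2\le\|x^n\|^2\le1$.

This holds at $n=0$, since $e_1\in S_0\setminus L_2$. Assume it up to $n$. By \eqref{near}, the minimum defining $x^{n+1}$ is at most $t_{k_n+1}+4\delta_{k_n}^2<t_{k_n}\le1/4$. Hence $x^{n+1}\ne0$, so that $k_{n+1}$ is finite, and
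\[
k_{n+1}>k_n,\qquad\|x^{n+1}-x^n\|^2\le t_{k_n}-t_{k_{n+1}}\le1 .
\]
The point $x^{n+1}$ is the projection of $x^n$ onto $S_{k_{n+1}}$. Since this set contains $0$, we have $\|x^{n+1}\|\le1$. Its product structure shows that $x^{n+1}\in D_{k_{n+1}}$. Test the projection inequality at a point of $S_{k_{n+1}}$ nearest to $2x^{n+1}$. By \eqref{near}, this gives $\langle x^n-x^{n+1},x^{n+1}\rangle\le2\delta_{k_{n+1}}^2$. Thus
\[
\|x^n\|^2-\|x^{n+1}\|^2\le t_{k_n}-t_{k_{n+1}}+4\delta_{k_{n+1}}^2 .
\]
Summing, we get $1-\|x^{n+1}\|^2\le9\sum_k\delta_k^2<1/2$, which completes the induction. Since $k_n\to\infty$, the sequence converges weakly to $0$, but not in norm.

\smallskip
\emph{Step 4 (the sequence is a run).} Let $k_n=(j,l)$. If $x^n_j=0$, then $x^n=ce_{j+1}$ with $1/2\le|c|\le1$. By \eqref{out} we would have $c>0$, so $x^n\in S_{(j+1,0)}$, contrary to the choice of $k_n$. Hence $x^n\notin L_{j+1}$, and $x^n$ lies in no set $T_a(k)$ of a later block. One of the two chains is constant on block $j$, so it follows that $\{f_a\le f_a(x^n)\}=T_a(k_n)$ for $a=1,2$. Thus $\Omega_n=S_{k_n}$, and this set contains $x^{n+1}$.

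Take $\lambda_n:=2\sqrt2$ and $\varepsilon^n:=(1,1)/\sqrt2$. The components in \eqref{sub} are then $f_a+\|\cdot-x^n\|^2$. The point $x^{n+1}$ minimizes their maximum and is therefore a weak Pareto point. So (d) fails.
\end{proof}

\begin{remark}
The objectives constructed above are lower semicontinuous but discontinuous. Theorem~\ref{exact} characterizes families of sublevel sets. An individual problem that is not round may still have convergent runs, for instance by compactness.
\end{remark}

\subsection{Beyond quasiconvexity}
Without quasiconvexity, the doubling condition \eqref{D} yields neither norm convergence nor criticality of the weak limit. The example below also shows that the statement on weak cluster points in \cite[Theorem~5]{B24}, in the version cited, needs an additional hypothesis.

\begin{example}\label{quartic}
Let $m=1$ and $\Omega=\HH=\R\times\ell^2$, with points $x=(t,u)$ and $u=(u_0,u_1,\ldots)$. Put $r:=\|u\|^2+t-1$ and
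\[
f(t,u):=r^2+t^2+\sum_{j\ge1}4^{-j}u_j^2 .
\]
This quartic polynomial attains its minimum at $t=0$, $u=(1,0,0,\ldots)$. Take $\lambda_k=10$ and $x^0=(0,u^0)$, where $\|u^0\|=1$, $u_0^0=0$, and $u_j^0\ne0$ for $j\ge1$. Then $f(x^0)\le1/4$. We have $\nabla^2f\succeq-8\,\mathrm{Id}$ on the slab $|t|\le1$, and $f>1$ outside it. So each subproblem has a unique solution.

Since $f(x^k)\le1/4$, we have $|r_k|\le1/2$ and $1/4\le\|u^k\|^2\le2$. The squared steps are summable, so $\nabla f(x^{k+1})=10(x^k-x^{k+1})\to0$. In coordinates, $u_0^k=0$ for all $k$, and
\[
\big(10+4r_{k+1}+2\cdot4^{-j}\big)u_j^{k+1}=10u_j^k,\qquad j\ge1.
\]
Hence $u_j^k/u_{j+1}^k\to0$ geometrically for each $j\ge1$, and so $u^k\rightharpoonup0$. Consequently $\sum_j4^{-j}(u_j^k)^2\to0$. The relation
\[
\langle\nabla_uf(x^k),u^k\rangle=4r_k\|u^k\|^2+2\sum_{j\ge1}4^{-j}(u_j^k)^2\to0
\]
now gives $r_k\to0$. Then $\partial_tf(x^k)=2r_k+2t_k\to0$ gives $t_k\to0$. Thus $x^k\rightharpoonup(0,0)$, although $\partial_tf(0,0)=-2$.
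\end{example}

\end{document}
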